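# Bits and Harvest: The Exact Price of an Unpredictable Literature in Language Generation in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) model machine-generated mathematics as the generation of an unknown valuable language from a recorded core of density $\alpha$. With trivial outputs allowed at vanishing rate, they reach coverage $1-\alpha/2$ on one family whose core is known in advance, and $1-\alpha$ in general. They attribute the difference to the structure of the core. We measure that structure by its entropy $h$, in bits per valuable statement, and determine exactly how far the general bound can be improved. First, the optimal deterministic guarantee over all countable collections is
$$1-\tfrac{\alpha}{2}-\tfrac12\min\{h,\ \alpha,\ 1-\alpha\}.$$
Second, and mainly, we determine the optimal randomized guarantee for every $\alpha$ and $h$. It is an explicit curve that leaves $1-\alpha/e$ with slope $-(1-1/e)\ln 2$, and its extremal literatures are nested covering codes. Both impossibility results hold for a single known target and with unlimited trivia. Third, an infinite trivia allowance is worth $1-\alpha$ to a deterministic generator only at entropy zero. Fourth, entropy can be replaced by the Kolmogorov complexity rate of the individual core, and one deterministic generator meets the bound for all cores at once.

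## 1 Introduction

A generator of valuable mathematics competes with the literature. It gets no credit for a statement that has already been recorded. If it may emit occasional *trivia*, statements that are valid but not valuable, then it can eventually produce everything that is never recorded. Its whole loss consists of the statements that the literature reaches first.

Li et al. (2026) formalize this picture. When the literature has density $\alpha$ in the valuable language, their general-purpose generator may lose all of it, which gives coverage $1-\alpha$. On their tight family the generator knows which statements will be recorded, races for them, and loses only half. Their discussion points out that density alone does not explain this gap.

We ask how much of the literature can be won when it is only partly predictable. We answer exactly, with and without randomness.

### 1.1 New parameter: the entropy of the literature

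We give the generator a class of possible cores, which may be uncountable. The class has entropy at most $h$ if its members form at most $2^{(h+o(1))N}$ patterns on the first $N$ valuable statements. A known core has $h=0$, and $h=1$ is no restriction. The target remains unknown, and the order of enumeration remains adversarial.

### 1.2 Contributions

1. **One bit costs half a statement** (Theorems 3.1 and 3.2). On every prefix, a deterministic generator loses at most half the size of the core plus half its description length, up to lower-order terms. The resulting frontier is tight.

2. **The randomized frontier** (Theorems 3.4 and 3.5, Corollary 3.6). We give a generator and a matching adversary at every density and entropy. This is the main result. At $\alpha=1/2$ the two frontiers take the following values.

   | entropy $h$ | general bound of Li et al. | deterministic optimum | randomized optimum |
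   |---|---|---|---|
   | $0$ | $0.5$ | $0.75$ | $\approx0.816$ |
   | $0.546$ | $0.5$ | $0.5$ | $\approx0.689$ |
   | $1$ | $0.5$ | $0.5$ | $\approx0.653$ |

3. **The trivia dichotomy at positive entropy** (Corollary 3.7). Passing from finitely many to infinitely many trivia gains a deterministic generator exactly $1-\alpha-\frac12\min\{h,\alpha,1-\alpha\}$.

4. **Compressible literatures** (Corollary 4.1). No class of cores needs to be given. One generator adapts to the Kolmogorov complexity of whichever core it meets.

### 1.3 Technical overview

*A potential over all prefixes* drives both generators. Each prefix of each candidate keeps weights on its possible cores. We raise each total weight to a small power and add the results. One greedy rule then protects all prefixes together. A summable bonus makes the same rule collect the unrecorded statements, so exploration costs no coverage.

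*Ranking with self-consistent weights* gives the randomized generator. Each statement receives a random seed. Its score combines the seed with the current belief that it belongs to the core. Beliefs that depended on the seeds would break the usual analysis of ranking algorithms. We therefore update them by the *expected* effect of the move about to be made, which defines each round through a fixed point.

*Nested covering codes* give the randomized cap. The adversary draws statements at random from a pool that also contains decoys, and it discards decoys as it goes. A decoy wastes more of the generator's moves the longer it stays, but it takes more entropy to discard. The best discarding schedule and the best scoring rule turn out to be dual to each other.

### 1.4 Related work

**Generation and density.** The model is due to Kleinberg and Mullainathan (2024), and the density measure to Kleinberg and Wei (2025). For eventually valid generators, Kleinberg and Wei (2026) prove the tight bound $\alpha/2$. Cai et al. (2026) simplify that proof and show, using the Ranking algorithm, that randomization gives exactly $1-1/e$ under full enumeration. Our menus in Appendix A.1 adapt the finite intersections of the former paper and the slowly growing scope of the latter.

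**Infinitely many errors.** The closest work is Li et al. (2026), described above. Strauss et al. (2026) obtain $\max\{1-\alpha,\alpha/3\}$ at vanishing error rate for cores of density $\alpha$. Panigrahi et al. (2026) separate collections by their achievable error rates and densities. To our knowledge, no earlier bound depends on the entropy of the core.

**Potentials.** Weights that double or vanish go back to Erdős and Selfridge (1973), and our deterministic adversary adapts their pairing example. Joshi et al. (2025) and Kleinberg, Peale and Reingold (2026) use such weights to prove logarithmic mistake bounds. On one fixed finite prefix, Theorem 3.1 is essentially their argument. What is new there is to handle all prefixes of an unknown target while also exploring. The prefixes act like the sleeping experts of Freund et al. (1997).

**Matching and coding.** The seeded scores and the deletion argument of Appendix A.5 come from online matching (Karp et al., 1990; Aggarwal et al., 2011; Devanur et al., 2013). The fixed point is an implicit update in the sense of Kulis and Bartlett (2010). The nested codes are modeled on successive refinement (Equitz and Cover, 1991).

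## 2 The Model

### 2.1 Partial enumeration, trivia, and coverage

Let $F$ be a countable set of valid statements with a canonical order of type $\mathbb N$. Let $\mathcal H=\{H_1,H_2,\dots\}$ be a finite or countable collection of infinite subsets of $F$. Write $H[N]$ for the first $N$ elements of $H$, and $\log$ for $\log_2$.

A *legal instance* consists of a target $H\in\mathcal H$, an infinite *core* $C\subseteq H$, and a listing $w_1,w_2,\dots$ of $C$ without repetition. In round $t$ the generator sees $w_1,\dots,w_t$ and outputs $a_t\notin S_t=\{w_1,\dots,w_t\}$. Generators need not be computable. A randomized generator also has a private seed, and the instance is fixed before the seed is drawn.

Put $O_t=\{a_1,\dots,a_t\}$ and $O=\bigcup_tO_t$. Outputs in $F\setminus H$ are *trivia*. The *loss* and the *coverage* are
$$L_N=|H[N]\setminus O|,\qquad \operatorname{cov}=1-\limsup_N L_N/N .$$

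Let $R\subseteq\mathbb N$ be infinite. A generator *respects* $R$ if, on every legal instance and for every seed, all its outputs lie in $F$ and only finitely many trivia occur in rounds outside $R$. If $R$ has density zero, such a generator has vanishing trivia rate.

### 2.2 Literature models

**Definition 2.1.** Let $0<\alpha<1$ and $h\ge0$. An *$(\alpha,h)$-model* is a collection $\mathcal H$ together with a possibly empty class $\mathcal C_i$ of subsets of each $H_i$, such that for each $i$:

- every $C\in\mathcal C_i$ satisfies $|C\cap H_i[N]|/N\to\alpha$;
- there are at most $2^{(h+o(1))N}$ *traces* $C\cap H_i[N]$ with $C\in\mathcal C_i$.

A legal instance with target $H_i$ is *admissible* if its core lies in $\mathcal C_i$.

**Definition 2.2.** The *frontiers* $c_{\rm det}(\alpha,h)$ and $c_{\rm rand}(\alpha,h)$ are
$$\inf_{(\alpha,h)\text{-models}}\ \ \sup_{\text{generators}}\ \ \inf_{\text{admissible instances}}\mathbb E[\operatorname{cov}].$$
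The supremum is over deterministic, respectively randomized, generators that respect some $R$ of density zero.

A *prior* assigns to each $(i,N)$ a strictly positive function $\mu_{i,N}$, of total mass at most $1$, on the subsets of $H_i[N]$. A model's *canonical prior* spreads mass $1/2$ over the traces and mass $1/2$ over all subsets, each uniformly. For $C\in\mathcal C_i$ it satisfies
$$\log\big(1/\mu_{i,N}(C\cap H_i[N])\big)\le(h+o(1))N.\tag{2.1}$$

## 3 Main Results

### 3.1 One bit costs half a statement

**Theorem 3.1 (Deterministic harvest).** For every collection, every prior and every infinite $R$, there is a deterministic generator that respects $R$ and has the following guarantee. On every legal instance with target $H=H_i$, we have $O\supseteq H\setminus C$ and
$$L_N\le\frac12\ \min_{C\cap H[N]\subseteq D\subseteq H[N]}\Big(|D|+\log\frac1{\mu_{i,N}(D)}\Big)+o(N).$$

*Proof sketch.* The weight of $D$ doubles when the adversary wins an element of $D$ and halves when the generator does. The generator keeps the total weight of every prefix at most $2^{o(N)}$. The full proof is in Appendix A.2. ∎

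**Theorem 3.2 (Deterministic frontier).** For all $0<\alpha<1$ and $h\ge0$,
$$c_{\rm det}(\alpha,h)=1-\tfrac\alpha2-\tfrac12\min\{h,\alpha,1-\alpha\}.$$
This coverage is attainable while respecting any infinite $R$. The cap holds for every singleton collection and every deterministic generator.

*Proof sketch.* Theorem 3.1 gives the guarantee. For the cap, split the target into pairs and let the core contain exactly one element of certain pairs. The adversary chooses that element after the generator has moved, at a cost of one bit. The full proof is in Appendix A.3. ∎

The case $h=0$ extends the value $1-\alpha/2$ from the tight family to every collection. For $\alpha\le1/2$, the general bound $1-\alpha$ cannot be improved once $h\ge\alpha$. Li et al. conjectured this for unrestricted cores of a single target. The theorem shows that one bit per recorded statement already forces it, and that no smaller entropy does.

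### 3.2 What randomness buys back

The randomized frontier is traced by a parameter $k\ge k_0:=e/(e-1)$.

**Definition 3.3 (Profiles).** Fix $\alpha$ and $k\ge k_0$, and put $u=1+\ln(1-1/k)\in[0,1)$. For $0<c\le1$ and $0\le s\le u$, let
$$p(\ell)=\begin{cases}c\,e^{-\ell},&0\le\ell\le s,\\ p(s)\,e^{-k(\ell-s)},&s\le\ell\le u,\\ p(u)\,e^{-(\ell-u)},&u\le\ell,\end{cases}\qquad r(\ell)=\int_\ell^\infty p .$$
Choose the unique $(c,s)$ with $s=0$ or $c=1$ such that
$$r(0)=c\Big[1-\big(1-\tfrac1k\big)e^{-s}\big(1-e^{-k(u-s)}\big)\Big]=\alpha.\tag{3.1}$$
Define
$$\lambda_k=\int_0^1(1-\ell)\,p(\ell)\,d\ell,\qquad h_k=\int_0^1p(\ell)\log\frac{p(\ell)}{r(\ell)}\,d\ell,\qquad \Lambda(\alpha,h)=\sup\{\lambda_k:h_k\le h\}.$$

The bracket in (3.1) increases strictly with $s$ and equals $1$ at $s=u$. Hence $(c,s)$ exists, is unique, and is continuous in $k$. At $k=k_0$ we get $p(\ell)=\alpha e^{-\ell}$, so $h_{k_0}=0$ and $\lambda_{k_0}=\alpha/e$.

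For intuition, $\ell$ is the probability that the generator has already output a given statement in the adversary's pool. The pool then has size $p(\ell)$, of which $r(\ell)$ belongs to the core. Decoys are discarded while $s\le\ell\le u$.

**Theorem 3.4 (Randomized harvest).** For every $(\alpha,h)$-model, every $k\ge k_0$ and every infinite $R$, there is a randomized generator that respects $R$ and satisfies, on every admissible instance,
$$\limsup_N\frac{\mathbb E L_N}{N}\le\lambda_k+\frac{\ln2}{k}\,(h-h_k).$$
If $|R\cap[1,t]|=\Omega(t^{2/3})$, then $\limsup_NL_N/N$ obeys the same bound almost surely.

*Proof sketch.* In each round the potential falls by the expected winning score, up to a summable error. The adversary's reply raises it by at most that expected score. The scoring rule is chosen so that the resulting bound on the weight of the true core is a bound on the expected loss. The full proof is in Appendices A.4 and A.5. ∎

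**Theorem 3.5 (Randomized cap).** For every infinite $H$ and every $k\ge k_0$, there is an $(\alpha,h_k)$-model on $\{H\}$ with the following property. Every randomized generator has an admissible instance on which
$$\limsup_N\mathbb EL_N/N\ge\lambda_k\qquad\text{and}\qquad\mathbb E[\operatorname{cov}]\le1-\lambda_k .$$

*Proof sketch.* The adversary shrinks its pool along the profile $p$. Each new pool comes from a short list that covers every possible set of earlier draws almost evenly. Shortness bounds the entropy, and evenness hides which statements survive. The full proof is in Appendix A.6. ∎

**Corollary 3.6 (Randomized frontier).** For all $0<\alpha<1$ and $h\ge0$,
$$c_{\rm rand}(\alpha,h)=1-\Lambda(\alpha,h).$$
Moreover:

1. $\Lambda(\alpha,h_k)=\lambda_k$ for every $k\ge k_0$.
2. $\Lambda(\alpha,h)=\alpha/e+\big((1-1/e)\ln2+o(1)\big)h$ as $h\downarrow0$.
3. For $h\ge1$, $\Lambda(\alpha,h)=s_\infty e^{-s_\infty}$, where $s_\infty=\min\{1,-\ln(1-\alpha)\}$.

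The proof, in Appendix A.7, combines the two theorems.

### 3.3 The trivia dichotomy at positive entropy

**Corollary 3.7.** Restrict Definition 2.2 to deterministic generators that emit finitely many trivia on every legal instance. The frontier is then $\alpha/2$ for every $h$. An infinite trivia allowance therefore gains exactly
$$1-\alpha-\tfrac12\min\{h,\alpha,1-\alpha\}.$$

*Proof.* Kleinberg and Wei (2026, Theorem 1.6) give, for every countable collection, a generator whose outputs eventually lie in the target and whose coverage is at least half the lower density of the core.

Li et al. (2026, Section 3.3) give a collection $\{K,K'\}$ in which $K$ has density $\alpha$ in $K'$. They show that every deterministic generator with finitely many trivia on all legal instances has coverage at most $\alpha/2$ on some instance with target $K'$ and core $K$. Admitting only that target and core gives an $(\alpha,0)$-model.

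So the restricted frontier is $\alpha/2$. Subtract it from Theorem 3.2. ∎

## 4 Case Study: Compressible Literatures

For $D\subseteq H[N]$, let $\mathsf K(D)$ be the prefix Kolmogorov complexity of its $N$-bit indicator string. Put $\operatorname{Dim}(C)=\limsup_N\mathsf K(C\cap H[N])/N$. This is the constructive strong dimension (Athreya et al., 2007) of the indicator sequence of $C$ along $H$.

**Corollary 4.1.** For every collection and every infinite $R$, one deterministic generator respects $R$ and achieves
$$\operatorname{cov}\ge1-\tfrac\alpha2-\tfrac12\min\{\operatorname{Dim}(C),\alpha,1-\alpha\}$$
on every legal instance whose core has a density $\alpha$. Conversely, let $\alpha\in(0,1)$ and $0\le g\le\min\{\alpha,1-\alpha\}$ be rational. Every deterministic generator has coverage at most $1-(\alpha+g)/2$ on some instance with core density $\alpha$ and $\operatorname{Dim}(C)\le g$.

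*Proof.* By Kraft's inequality, $2^{-\mathsf K(D)}$ is a prior. Apply Theorem 3.1 with $D=C\cap H[N]$, and with $D=H[N]$, which has complexity $O(\log N)$. The remaining bound follows from $O\supseteq H\setminus C$.

For the converse, choose the pair types in Appendix A.3 periodically. Every trace then has complexity at most $gN+O(\log N)$. ∎

## 5 Discussion

**What the results say.** Trivia recover the statements that are never recorded. The recorded statements must be won by prediction, and entropy measures how hard that is. Determinism is costly here. At $\alpha=h=1/2$ the deterministic frontier has already fallen to $1/2$, while the randomized frontier stays above $0.65$ at every entropy.

**Open problems.**

1. Does the almost-sure part of Theorem 3.4 hold for arbitrarily sparse $R$?
2. What is the true order of the error term in Theorem 3.1? The proof gives $O(N^{9/10}\log N)$.
3. For which natural classes of cores can the frontiers be reached efficiently?

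**Limitation.** The frontiers are worst cases over models with given $\alpha$ and $h$, and a particular model may be easier. The randomized guarantee needs an oblivious adversary. All results are information-theoretic.

## 6 Outlook

Once exploration is allowed, the remaining way to raise coverage is to model the literature better. For a deterministic generator, each bit saved in describing what will be recorded improves the bound of Theorem 3.1 by half a statement. It would be interesting to know whether learned predictors come close to this rate.

# Appendix

## A Deferred Proofs

Implied constants may depend on $\alpha$, $k$, $R$ and the index of the target.

### A.1 Menus and windows

**Ranks.** Let $V=\bigcup_iH_i\subseteq F$. List $V$ in nondecreasing order of $\min\{2^iN:x\in H_i[N]\}$, and let the *rank* $\rho(x)$ be the position of $x$. At most $\sum_ib/2^i\le b$ elements have this minimum at most $b$. Hence
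$$x\in H_i[N]\ \Longrightarrow\ \rho(x)\le2^iN.\tag{A.1}$$
The *bonus* $\beta(x)=\rho(x)^{-11/10}$ satisfies $\sum_x\beta(x)\le11$.

**Menus.** Index $i$ is *consistent* in round $t$ if $S_t\subseteq H_i$. Let $j_t$ be the largest $j\in\{0,\dots,t\}$ for which the consistent $H_i$ with $i\le j$ have infinite intersection, the empty intersection being $V$. Call $x\in V$ *safe* if it lies in every consistent $H_i$ with $i\le\min\{j_t,\log\rho(x)\}$. Infinitely many elements are safe.

For $t\in R$, the *menu* $A_t$ consists of the $2^t$ lowest-ranked elements of $V\setminus S_t$. For $t\notin R$, it consists of the $2^t$ lowest-ranked safe elements outside $S_t$. Menus depend only on the enumeration. We call $w_{t+1}$ *off-menu* if $w_{t+1}\notin A_t$, where $A_0=\emptyset$.

Both generators will output $a_t\in A_t\setminus O_{t-1}$ and satisfy, for a constant $Q$,
$$\rho(a_t)\le Q\,\rho(x)^{11/9}\quad\text{for all }x\in A_t\setminus O_{t-1}.\tag{A.2}$$

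**Lemma A.1.** Such a generator has the following properties, where $b\ge2$.

(a) It respects $R$.

(b) At most $2\log b+1$ off-menu elements have rank at most $b$. So $H[N]$ contains $O(\log N)$ off-menu elements.

(c) Once $|R\cap[1,t]|>\log b+Qb^{11/9}$, every element of rank at most $b$ lies in $S_t\cup O_t$. In particular, $O\supseteq H\setminus C$.

*Proof.* (a) For each $j$, eventually every consistent $H_i$ with $i\le j$ contains the infinite set $C$. Thus $j_t\to\infty$. Let the target be $H_z$. Once $j_t\ge z$, safe elements outside $H_z$ have rank below $2^z$, and each is output at most once.

(b) At most $\log b+1$ integers $t\ge0$ are below $\log b$. Suppose $t\ge\log b$ and $w_{t+1}$ is off-menu with rank at most $b\le2^t$. Then $w_{t+1}$ is unsafe in round $t$, so it refutes a consistent index $i\le\log b$. Each index is refuted at most once.

(c) Suppose $\rho(x)\le b$ and $x\notin S_t\cup O_t$. Then $x\in A_j\setminus O_{j-1}$ for every $j\in R$ with $\log b\le j\le t$. By (A.2), these rounds have distinct outputs of rank at most $Qb^{11/9}$. There are more than $Qb^{11/9}$ such rounds, a contradiction. ∎

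**Windows.** A *window* is a pair $\omega=(i,N)$, with
$$W_\omega=H_i[N],\qquad\eta_\omega=(2^iN)^{-9/10},\qquad\pi_\omega=\frac{2^{-i}}{N(N+1)}.$$
Then $\sum_\omega\pi_\omega\le1$. By (A.1), $x\in W_\omega$ implies $\eta_\omega\le\rho(x)^{-9/10}$.

Each window keeps a weight on every $D\subseteq W_\omega$, initially $\mu_{i,N}(D)$. Let $\Phi_\omega$ be the total weight. Let $P_\omega(x)$ be the fraction of it carried by sets containing $x$, so that $P_\omega(x)=0$ for $x\notin W_\omega$. The set $D=W_\omega$ will always keep positive weight, so these fractions are defined.

### A.2 The deterministic generator (Theorem 3.1)

Call $w_{t+1}$ a *capture* if it lies in $A_t\setminus O_t$. Each window updates its weights by two rules.

- When $a_t\in W_\omega$, halve the weight of every set containing $a_t$.
- When a capture $y$ lies in $W_\omega$, double the weight of every set containing $y$ and set all other weights to zero.

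Step $t$ consists of the output $a_t$ followed by the arrival of $w_{t+1}$. Let $n_\omega\le2N$ count the completed steps in which at least one of these two elements lay in $W_\omega$. Define
$$\Psi_\omega=\pi_\omega\,\Phi_\omega^{\eta_\omega}e^{-\eta_\omega^2n_\omega},\qquad\Psi=\sum_\omega\Psi_\omega,$$
$$\varphi(z)=\max\{0,\ z-1+\ln2\},\qquad\sigma(x)=\sum_\omega\eta_\omega\Psi_\omega\,\varphi(P_\omega(x)).$$
The generator outputs an element of $A_t\setminus O_{t-1}$ that maximizes $\sigma+\beta$.

**One window.** Fix a step with $x=a_t$ and $y=w_{t+1}$, and fix a window. Write $P_x$, $P_y$ and $P_{xy}$ for the weight fractions, before the step, of the sets containing $x$, $y$ and both. We claim that the new total weight $\Phi'$ satisfies
$$\ln(\Phi'/\Phi)\le\delta:=\varphi(P_y)\,\mathbf 1[y\text{ is a capture}]-\varphi(P_x).\tag{A.3}$$

Suppose first that $y$ is not a capture in this window. Then $\Phi'/\Phi=1-P_x/2$. Its logarithm is at most $0$, and it equals $\ln(2-P_x)-\ln2\le1-P_x-\ln2$. So it is at most $-\varphi(P_x)=\delta$.

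Otherwise, since $P_{xy}\ge\max\{0,P_x+P_y-1\}$,
$$\Phi'/\Phi=2P_y-P_{xy}\le\min\{2P_y,\ 1+P_y-P_x\}.$$
If $\varphi(P_x)=0$, use $\ln(2P_y)\le P_y-1+\ln2\le\delta$. If $\varphi(P_x)>0$, use $\ln(1+P_y-P_x)\le P_y-P_x\le\delta$. This proves (A.3).

**All windows.** We have $|\delta|\le\ln2$, so $|\eta_\omega\delta|<1/2$. The inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ gives $\Psi'_\omega\le\Psi_\omega(1+\eta_\omega\delta)$ for windows containing $x$ or $y$. Other windows are unchanged and have $\delta=0$. Summing,
$$\Psi'-\Psi\le\sigma(y)\,\mathbf 1[y\text{ is a capture}]-\sigma(x)\le\beta(x).$$
The last inequality holds because a capture was available when $x$ was chosen. Outputs are distinct, so $\Psi\le12$ after every step.

It follows that $\beta(x)\le\sigma(x)+\beta(x)\le13\rho(x)^{-9/10}$ for every $x$. This gives (A.2) with $Q=13^{10/9}$, and Lemma A.1 applies.

**Conclusion.** For the window $H[N]$, the bound $\Psi_\omega\le12$ gives
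$$\ln\Phi_\omega\le2N\eta_\omega+\eta_\omega^{-1}\ln(12/\pi_\omega)=O(N^{9/10}\log N).$$
Let $C\cap H[N]\subseteq D\subseteq H[N]$. The weight of $D$ is never set to zero. The $L_N$ lost elements lie in $C$, and each is a capture or is off-menu. So the weight of $D$ is doubled at least $L_N-O(\log N)$ times and halved exactly $|D|-L_N$ times. Hence
$$\log\mu_{i,N}(D)+2L_N-|D|\le O(N^{9/10}\log N).\qquad∎$$

### A.3 The deterministic frontier (Theorem 3.2)

**Guarantee.** Apply Theorem 3.1 with the canonical prior. By (2.1), the choice $D=C\cap H[N]$ bounds $\limsup L_N/N$ by $(\alpha+h)/2$. The choice $D=H[N]$ bounds it by $1/2$, provided we first average the prior with the point mass at $H[N]$, which preserves (2.1). The inclusion $O\supseteq H\setminus C$ bounds it by $\alpha$. The least of these three bounds is $(\alpha+g)/2$, where $g=\min\{h,\alpha,1-\alpha\}$.

**Cap.** Split $H$ into consecutive pairs. Designate a set of pairs of density $2g$ as *split*, a disjoint set of density $\alpha-g$ as *full*, and the rest as *empty*. This is possible because $\alpha+g\le1$.

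Admit the cores that contain exactly one element of each split pair, both elements of each full pair, and nothing else. They have density $\alpha$ and $2^{(g+o(1))N}$ traces, so this is an $(\alpha,h)$-model.

Fix a deterministic generator. The adversary works in epochs. Suppose $t_0$ rounds have passed when epoch $j$ begins. It chooses an even $N\ge j(t_0+1)$ larger than all previous choices. It declares *open* every split or full pair in $H[N]$ that neither player has touched. There are at least $(\alpha+g)N/2-o(N)-2t_0$ open pairs.

While an open pair remains, the adversary moves as follows. If the last output lies in an open pair, it reveals the other element of that pair. Otherwise it reveals an element of any open pair. In both cases it closes the pair.

After each such move, no open pair contains an output. So every element revealed in this way is lost to the generator. The adversary ends the epoch by revealing what is needed to complete an admissible trace on $H[N]$.

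The generator is deterministic, so this process defines one admissible instance. Along the chosen values of $N$, we have $L_N/N\ge(\alpha+g)/2-o(1)$. ∎

### A.4 The dual of a profile

Fix $\alpha$ and $k$, and let $\Gamma=p/r$. Integration by parts gives
$$\lambda_k=\alpha-\int_0^1r.\tag{A.4}$$
On $[0,1]$ define $G_0(\ell)=(k-1)\max\{0,1-e^{\ell-s}\}$ and
$$G_1=\begin{cases}G_0+\Gamma,&\ell\le u,\\ k(1-e^{\ell-1}),&\ell\ge u,\end{cases}\qquad m=\begin{cases}G_0+1+\ln\Gamma,&\ell\le u,\\ G_1,&\ell\ge u.\end{cases}$$
We have $\Gamma=1$ on $[u,\infty)$ and $k(1-e^{u-1})=1$. So all three functions are continuous, and all three vanish at $\ell=1$. Put $I_j=\int_0^1G_j$.

**Lemma A.2.**

(a) $0\le G_0\le G_1\le k$.

(b) $m(\ell)=\int_\ell^1(k-G_1)$.

(c) $m+\ln z\le zG_1+(1-z)G_0$ for all $z\in(0,1]$, with equality at $z=1/\Gamma$.

(d) $k\lambda_k=h_k\ln2+\alpha I_1+(1-\alpha)I_0$.

*Proof.* (a) Integrating $p\le-p'\le kp$ over $[\ell,\infty)$ gives $1\le\Gamma\le k$. This proves everything except $G_1\le k$ on $[0,s]$.

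On $[0,s]$ the difference $p-r$ is constant. Also $r(\ell)\ge e^{s-\ell}r(s)$, because $-r'/r=\Gamma\ge1$. Hence
$$\Gamma(\ell)-1\le e^{\ell-s}(\Gamma(s)-1)\le(k-1)e^{\ell-s},$$
which is $G_1\le k$.

(b) Since $m(1)=0$, it suffices to check $m'=G_1-k$. We use $(\ln\Gamma)'=p'/p+\Gamma$.

- On $(0,s)$, $m'=(G_0-k+1)+(\Gamma-1)$.
- On $(s,u)$, $m'=\Gamma-k$.
- On $(u,1)$, $m'=-ke^{\ell-1}$.

Each expression equals $G_1-k$.

(c) For $\ell\le u$ the claim reads $1+\ln(\Gamma z)\le\Gamma z$. For $\ell\ge u$ it reads $G_1\cdot(1-z)\le-\ln z$, which holds because $G_1\le1$ there. Both are equalities at $z=1/\Gamma$.

(d) Multiply the equality case of (c) by $p$:
$$pm-rG_1=p\ln\Gamma+(p-r)G_0 .$$
By (b), the left side is $-(rm)'-kr$. By (b) and (A.4), its integral over $[0,1]$ is
$$\alpha(k-I_1)-k\int_0^1r=k\lambda_k-\alpha I_1 .$$
On the right, $p\ln\Gamma$ integrates to $h_k\ln2$. If $G_0(\ell)>0$, then $\ell<s$, so $c=1$ and $p(\ell)-r(\ell)=1-\alpha$. The last term therefore integrates to $(1-\alpha)I_0$. ∎

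### A.5 The randomized generator (Theorem 3.4)

Use the canonical prior and fix a legal instance. Each $x\in V$ has a seed $(\theta_x,\xi_x)$, uniform on $[0,1]\times[1,2]$, and the seeds are independent. All expectations are unconditional expectations over the seeds. **The weights will depend only on the enumerated prefix, never on the realized seeds.**

Let $n_\omega\le N$ now count the on-menu elements of $W_\omega$ revealed so far. Define
$$\Psi_\omega=\pi_\omega\,\Phi_\omega^{\eta_\omega}e^{-k^2\eta_\omega^2n_\omega},\qquad\Psi=\sum_\omega\Psi_\omega,$$
$$\sigma(x,\theta)=\sum_{\omega:\,x\in W_\omega}\eta_\omega\Psi_\omega\Big(P_\omega(x)G_1(\theta)+(1-P_\omega(x))G_0(\theta)\Big).$$
Initially $\Psi\le1$. Step 4 shows inductively that $\Psi$ stays finite.

**Step 1: the output in round $t$.** Let $z=(z_0(x),z_1(x))_{x\in A_t}\in[0,k]^{2|A_t|}$, extended by zero outside $A_t$. To *discount by $z$* is to multiply the weight of each $D\subseteq W_\omega$ by
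$$\exp\Big(-\sum_{x\in D}z_1(x)-\sum_{x\in W_\omega\setminus D}z_0(x)\Big).$$
Let $\sigma^z$ be the score computed from the discounted weights. Let $a^z$ be the element of $A_t\setminus O_{t-1}$ with the largest *value* $\sigma^z(x,\theta_x)+\beta(x)\xi_x$, with ties broken by rank. Define
$$\mathcal T(z)_j(x)=\mathbb E\big[G_j(\theta_x)\mathbf 1[a^z=x]\big],\qquad j\in\{0,1\}.$$

Discounting only lowers each $\Psi_\omega$, so $\sigma^z$ is continuous in $z$ by dominated convergence. For fixed $z$, the variables $\xi_x$ make the values on $A_t$ distinct almost surely. Dominated convergence then shows that $\mathcal T$ is continuous. It maps the cube into itself, so by Brouwer's theorem it has a fixed point $z^t$. Take the lexicographically least one.

The generator discounts by $z^t$ and outputs $a_t=a^{z^t}$. Write $\sigma_t=\sigma^{z^t}$, and let $M_t$ be the value of $a_t$.

**Step 2: deleting one statement.** For $y\in V$, the *shadow run* uses the same functions $\sigma_t$ and the same seeds, with menus $A_t\setminus\{y\}$. It always has a move, since $2^t-1\ge t$. Its output sets $O_t^{-y}$ and winning values $M_t^{-y}$ do not depend on the seed of $y$. The two runs agree until the real run outputs $y$. Moreover,
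$$O_t\subseteq O_t^{-y}\cup\{y\},\qquad M_t\ge M_t^{-y}.\tag{A.5}$$

To prove (A.5), assume the inclusion at $t-1$. Every element available to the shadow run is then available to the real run, so $M_t\ge M_t^{-y}$. If $a_t\notin O_{t-1}^{-y}\cup\{y\}$, then $a_t$ is available to the shadow run and is its best choice too. This gives the inclusion at $t$.

**Step 3: the update after a reveal.** Off-menu elements cause no update. Suppose $y=w_{t+1}\in A_t$, and let
$$\ell_y=\min\{\theta\in[0,1]:\sigma_t(y,\theta)\le M_t^{-y}\}.$$
The minimum exists because $\sigma_t(y,\cdot)$ is continuous and vanishes at $1$. The variable $\ell_y$ is independent of $\theta_y$.

If $y\notin O_t$, the two runs agree through round $t$, and $y$ was available in that round. Thus $\sigma_t(y,\theta_y)\le M_t=M_t^{-y}$. Therefore
$$y\notin O\ \Longrightarrow\ \theta_y\ge\ell_y.\tag{A.6}$$

Put $m_y=\mathbb E\,m(\ell_y)$, a number determined by the enumerated prefix. In every window containing $y$, multiply the weight of each set containing $y$ by $e^{m_y}$, and set all other weights to zero. This completes the definition of the generator.

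**Step 4: the potential is bounded.** Each $\Psi_\omega$ is a convex function of the discount $z$, being a constant times the exponential of a positive multiple of a log-sum-exp. For $x\in W_\omega$, its partial derivatives in $z_1(x)$ and $z_0(x)$ are $-\eta_\omega\Psi_\omega P_\omega(x)$ and $-\eta_\omega\Psi_\omega(1-P_\omega(x))$.

Apply the tangent inequality at $z^t$, sum over windows, and substitute $z^t=\mathcal T(z^t)$. This shows that the discount in round $t$ lowers $\Psi$ by at least
$$\mathbb E\,\sigma_t(a_t,\theta_{a_t})\ge\mathbb EM_t-2\,\mathbb E\beta(a_t).$$

Now let $y=w_{t+1}$ be on-menu. In a window containing $y$, the update multiplies $\Phi_\omega$ by $e^{m_y}P_\omega(y)$. By Lemma A.2(a) and (c),
$$m_y+\ln P_\omega(y)\le\delta_\omega:=\mathbb E\big[P_\omega(y)G_1(\ell_y)+(1-P_\omega(y))G_0(\ell_y)\big]\in[0,k].$$
So $\Psi_\omega$ is multiplied by at most $\exp(\eta_\omega\delta_\omega-k^2\eta_\omega^2)\le1+\eta_\omega\delta_\omega$. By (A.5), the total increase is at most
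$$\sum_{\omega:\,y\in W_\omega}\eta_\omega\Psi_\omega\delta_\omega=\mathbb E\,\sigma_t(y,\ell_y)\le\mathbb EM_t^{-y}\le\mathbb EM_t .$$

Hence $\Psi\le1+2\,\mathbb E\sum_t\beta(a_t)\le23$ at all times. The value of $x$ always lies between $\beta(x)$ and $25k\rho(x)^{-9/10}$. So (A.2) holds for every choice of seeds with $Q=(25k)^{10/9}$, and Lemma A.1 applies.

**Step 5: the expected loss.** Consider the window $W=H[N]$ with prior $\mu$, and let $D=C\cap W$. From $\Psi_\omega\le23$ we get
$$\ln\Phi_\omega\le k^2\eta_\omega N+\eta_\omega^{-1}\ln(23/\pi_\omega)=o(N).$$
The weight of $D$ is never set to zero, and $\sum_tz^t_j(x)=\mathbb E[G_j(\theta_x)\mathbf 1[x\in O]]\le I_j$. Compare the final weight of $D$ with $\Phi_\omega$:
$$\sum_{y\in D\text{ on-menu}}m_y\le\sum_{y\in D}\mathbb E\big[G_1(\theta_y)\mathbf 1[y\in O]\big]+|W\setminus D|\,I_0+\ln\frac1{\mu(D)}+o(N).\tag{A.7}$$

For every $y\in D$,
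$$k\Pr[y\notin O]+\mathbb E\big[G_1(\theta_y)\mathbf 1[y\in O]\big]=I_1+\mathbb E\big[(k-G_1(\theta_y))\mathbf 1[y\notin O]\big].$$
Suppose $y$ is on-menu. By (A.6), the independence of $\ell_y$ and $\theta_y$, and Lemma A.2(a) and (b), the last expectation is at most $\mathbb E\int_{\ell_y}^1(k-G_1)=m_y$. For each of the $O(\log N)$ off-menu elements it is at most $k$.

Sum over $y\in D$ and use (A.7). The terms $\mathbb E[G_1(\theta_y)\mathbf 1[y\in O]]$ cancel. Since $W\setminus D\subseteq O$, we obtain
$$k\,\mathbb EL_N\le|D|\,I_1+|W\setminus D|\,I_0+\ln\frac1{\mu(D)}+o(N).$$
On an admissible instance, (2.1) bounds the right side by $(\alpha I_1+(1-\alpha)I_0+h\ln2+o(1))N$. Lemma A.2(d) now gives the first claim of the theorem.

**Step 6: concentration.** Suppose $|R\cap[1,t]|=\Omega(t^{2/3})$. By Lemma A.1(c), there is a deterministic $T=O(N^{11/6})$ with $W\subseteq S_T\cup O_T$. Then $L_N=|W\setminus O_T|$, which is a function of finitely many seeds.

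Let $L_N^{(x)}$ be the loss after resampling the seed of $x$. By (A.5), both versions of $O_T$ are $T$-element subsets of the same $(T+1)$-element set $O_T^{-x}\cup\{x\}$. So $|L_N-L_N^{(x)}|\le1$, and the difference is zero unless one version contains $x$. The Efron–Stein inequality (Steele, 1986) gives
$$\operatorname{Var}L_N\le\tfrac12\sum_x\mathbb E\big(L_N-L_N^{(x)}\big)^2\le\sum_x\Pr[x\in O_T]=T .$$

By Chebyshev's inequality, $\Pr[|L_N-\mathbb EL_N|>\varepsilon N]=O(\varepsilon^{-2}N^{-1/6})$. This is summable along $N=j^7$, so the Borel–Cantelli lemma gives the almost-sure bound along that subsequence. It extends to all $N$ because $L_N$ is nondecreasing and $(j+1)^7/j^7\to1$. ∎

### A.6 The nested-code adversary (Theorem 3.5)

**Lemma A.3 (Even covers).** Let $n$ be large and $t<d'<d\le n$. Every $d$-element set $D$ has a list of at most $2n^5\binom dt/\binom{d'}t$ subsets of size $d'$ with two properties.

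- Every $t$-element set $S\subseteq D$ lies in some entry.
- For every such $S$ and every $x\in D\setminus S$, at most a fraction $(1+3/n)\frac{d'-t}{d-t}$ of the entries containing $S$ also contain $x$.

*Proof.* Draw $\lceil n^5\binom dt/\binom{d'}t\rceil$ entries uniformly and independently. The expected number containing a given $t$-set is at least $n^5$. For a given $(t+1)$-set it is $\frac{d'-t}{d-t}$ times as large, so at least $n^4$.

By Chernoff's bound, each count has relative error above $1/n$ with probability at most $2e^{-n^2/3}$. There are at most $2^n$ counts, so for some list none does. Finally, $(1+1/n)/(1-1/n)\le1+3/n$. ∎

**Lemma A.4 (One block).** For all large $n$ there are a family $\mathcal D_n$ of $\lceil\alpha n\rceil$-element subsets of $\{1,\dots,n\}$, an integer $T$, a random sequence $y_1,\dots,y_T$ of distinct elements, and numbers $q_0,\dots,q_T$ such that:

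(a) $\{y_1,\dots,y_T\}$ always lies in a member of $\mathcal D_n$;

(b) $\log|\mathcal D_n|\le(h_k+o(1))n$;

(c) $\Pr\big[x\in\{y_{t+1},\dots,y_T\}\mid y_1,\dots,y_t\big]\le q_t$ for all $x$ and $t$;

(d) $T-\sum_{t=1}^T\max\{q_{t-1},q_t\}=(\lambda_k+o(1))n$.

*Proof.* **The schedule.** Change variables by $\tau=\alpha-r(\ell)$, so that $\mathrm d\tau=p\,\mathrm d\ell$. This maps $[0,1]$ onto $[0,\tau_*]$, where $\tau_*=\alpha-r(1)$. Put
$$f(\tau)=\tau+p(\ell)=\alpha+p(\ell)-r(\ell).$$
Since $p'+p\le0$, the continuous function $f$ is nonincreasing. It starts at $c\le1$ and equals $\alpha$ for $\ell\ge u$.

Let $T=\lfloor\tau_*n\rfloor$. For $0\le t\le T$, let $d_t=\lceil nf(\bar t/n)\rceil$, where $\bar t$ is $t$ rounded down to a multiple of $\lfloor\sqrt n\rfloor$. The sequence $d_t$ is nonincreasing and changes $O(\sqrt n)$ times. Since $u<1$, we have $d_T=\lceil\alpha n\rceil$ for large $n$. Also $d_t-t\ge r(1)n$, and $d_t/n=f(t/n)+o(1)$ uniformly in $t$.

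**The process.** Start with $D_0=\{1,\dots,d_0\}$. For $t=1,\dots,T$, draw $y_t$ uniformly from $D_{t-1}\setminus\{y_1,\dots,y_{t-1}\}$. If $d_t=d_{t-1}$, put $D_t=D_{t-1}$. Otherwise use a list from Lemma A.3, fixed in advance for $(D_{t-1},d_t,t)$, and let $D_t$ be a uniformly random entry containing $y_1,\dots,y_t$. Let $\mathcal D_n$ be the family of all possible sets $D_T$. This gives (a).

**Entropy.** Multiply the lengths of the lists. The product telescopes:
$$|\mathcal D_n|\le(2n^5)^{O(\sqrt n)}\prod_{t=1}^T\frac{\binom{d_{t-1}}t}{\binom{d_t}t}=2^{o(n)}\prod_{t=0}^{T-1}\frac{d_t-t}{d_T-t}.$$
The logarithm of the last product, divided by $n$, converges to
$$\int_0^{\tau_*}\log\frac{f(\tau)-\tau}{\alpha-\tau}\,\mathrm d\tau=\int_0^1p\log\frac pr\,\mathrm d\ell=h_k .$$
This gives (b).

**Unpredictability.** Condition on $y_1,\dots,y_t$ and $D_0,\dots,D_t$. Only an undrawn $x\in D_t$ can be drawn later. We claim that this happens with probability at most
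$$(1+3/n)^{J_t}\,\frac{T-t}{d_t-t},$$
where $J_t$ counts the changes in $d_t,\dots,d_T$.

Use backward induction, the case $t=T$ being trivial. The element $x$ is drawn next with probability $1/(d_t-t)$. If it is not, then by Lemma A.3 it survives into $D_{t+1}$ with probability at most $(1+3/n)^{J_t-J_{t+1}}\frac{d_{t+1}-t-1}{d_t-t-1}$. The total probability is therefore at most $(1+3/n)^{J_t}$ times
$$\frac1{d_t-t}+\frac{d_t-t-1}{d_t-t}\cdot\frac{d_{t+1}-t-1}{d_t-t-1}\cdot\frac{T-t-1}{d_{t+1}-t-1}=\frac{T-t}{d_t-t}.$$
Averaging over $D_0,\dots,D_t$ gives (c), with $q_t=(1+3/n)^{J_0}\frac{T-t}{d_t-t}$.

Finally, $(1+3/n)^{J_0}\to1$. So the left side of (d), divided by $n$, converges to
$$\tau_*-\int_0^{\tau_*}\frac{\tau_*-\tau}{f(\tau)-\tau}\,\mathrm d\tau=\tau_*-\int_0^1\big(r(\ell)-r(1)\big)\,\mathrm d\ell=\alpha-\int_0^1r .$$
This is $\lambda_k$ by (A.4). ∎

**Proof of Theorem 3.5.** Cut $H$ into consecutive epochs, one for each large $n$. Epoch $n$ consists of $B_n$ consecutive blocks of size $n$, where $B_n$ is one more than the total length of the earlier epochs. Admit every core that meets each block of epoch $n$ in a member of $\mathcal D_n$.

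The length of a block is negligible compared with its position. So these cores have density $\alpha$, and by Lemma A.4(b) they have at most $2^{(h_k+o(1))N}$ traces. This is an $(\alpha,h_k)$-model.

Draw an independent copy of the process of Lemma A.4 for every block, and enumerate the epochs in order. In epoch $n$, make $T$ passes, where pass $t$ reveals $y_t$ in each block in turn. Then reveal the remaining elements of each block's set $D_T$. Every outcome is an admissible instance.

Fix a randomized generator. We count how many of the $B_nT$ elements revealed during these passes it outputs.

- Fewer than $B_n$ outputs precede the epoch.
- Consider an output made during pass $t$ that lies in a block of the epoch. That block has $t-1$ or $t$ revealed elements. Condition on the seed and the enumerated prefix. By independence and Lemma A.4(c), the output is one of that block's later draws with probability at most $\max\{q_{t-1},q_t\}$.
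- After the passes, all $B_nT$ elements have been seen and cannot be output.

Let $N_n$ be the last position of epoch $n$, so that $nB_n\le N_n\le(n+1)B_n$. By Lemma A.4(d), averaging over both the instance and the seed,
$$\mathbb EL_{N_n}\ge B_n\Big(T-1-\sum_{t=1}^T\max\{q_{t-1},q_t\}\Big)\ge(\lambda_k-o(1))N_n .$$

Since $0\le L_N/N\le1$, the reverse Fatou lemma applies. Applied over the random instance, it gives a fixed admissible instance with $\limsup_N\mathbb EL_N/N\ge\lambda_k$. Applied over the seed, it then gives $\mathbb E[\operatorname{cov}]\le1-\lambda_k$. ∎

### A.7 The randomized frontier (Corollary 3.6)

An $(\alpha,h_k)$-model is an $(\alpha,h)$-model whenever $h_k\le h$. So Theorem 3.5 gives $c_{\rm rand}\le1-\Lambda$.

For the reverse inequality, use Theorem 3.4 with $R=\{\lceil j^{3/2}\rceil:j\ge1\}$, which has density zero. If $h=h_k$ for some $k$, the limiting loss is almost surely at most $\lambda_k\le\Lambda$. Otherwise $h_k<h$ for all $k$, because $h_k$ is continuous in $k$ and $h_{k_0}=0$. The limiting loss is then at most $\Lambda+h\ln2/k$, and $k$ can be arbitrarily large. Hence $c_{\rm rand}=1-\Lambda$.

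Applying Theorem 3.4 to the model of Theorem 3.5 gives, for all $k,k'\ge k_0$,
$$\lambda_{k'}\le\lambda_k+\frac{\ln2}{k}(h_{k'}-h_k).\tag{A.8}$$
Item 1 follows at once.

For item 2, use (A.8) in both directions between $k$ and $k_0$:
$$\frac{\ln2}{k}\,h_k\le\lambda_k-\frac\alpha e\le\frac{\ln2}{k_0}\,h_k .$$
For $k>k_0$ we have $s<u$, and so $h_k>0$. Hence the least $k$ with $h_k=h$ tends to $k_0$ as $h\downarrow0$. Item 2 follows, since $1/k_0=1-1/e$.

For item 3, note that the entropy condition is vacuous when $h\ge1$. So $\Lambda(\alpha,h)=\sup_k\lambda_k$ for such $h$, and (A.8) shows that this supremum equals $\lim_{k\to\infty}\lambda_k$.

As $k\to\infty$ we have $u\to1$, and eventually $c=1$. By (3.1), a limit point $\bar s<1$ of $s$ satisfies $e^{-\bar s}=1-\alpha$, and the limit point $1$ requires $1-\alpha\le1/e$. Hence $s\to s_\infty$, and
$$\lambda_k\to\int_0^{s_\infty}(1-\ell)e^{-\ell}\,d\ell=s_\infty e^{-s_\infty}.\qquad∎$$
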